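# How Fast Must Information Travel in Mobile Service Offloading?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Machines that offload service requests to one another can only balance the demand they have heard of. We suppose that a request which arrived $\tau$ slots ago is known within $R(\tau)$ hops, and ask how often a grid of machines with delay constraint $L$ must deny service. In two or more dimensions we answer this for every nondecreasing $R$ and every load from one half to full capacity. One explicit index decides, up to a constant factor, whether a given denial rate is attainable. The lower bound holds for all policies, and the matching algorithm does not need to know the load. On a large planar grid at full load, independent clusters deny requests at rate $\Theta(L^{-3})$. When $R(\tau)$ grows like $\tau^\alpha$, the optimal rate is polynomial in $L$ for $\alpha<1/2$, is $e^{-\Theta(L)}$ for $\alpha=1/2$, and is $e^{-\Theta(L^{4-1/\alpha})}$ for $1/2<\alpha\le1$.**

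***Index Terms*—Service offloading, decentralized control, delayed information, heavy traffic.**

## I. Introduction

A mobile device saves energy by handing a task to a nearby machine. A congested machine can pass the task on, but every hop uses part of the time allowed for the service. Tekin and van der Schaar [1] model such a network and give two algorithms for it. In the centralized one (CSO), a controller sees every request at once. In the distributed one (DSO), the machines form clusters that never hear from each other. The guarantee for DSO needs spare capacity, and becomes trivial as the load approaches capacity.

Most networks lie between these two designs, since distant demand does become known, but late. Late information is still useful. No single request can travel far, yet a backlog can, if each machine along the way forwards some of its own new requests. How much is this information worth, and how fast must it travel to be as good as central control?

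This paper answers both questions for grids. We describe the information by a horizon $R(\tau)$ and compute from it a backlog index $\Psi_M$. If $\Psi_M$ is at most a small multiple of the delay constraint, then a simple algorithm has denial rate at most $4^{-M}$. If it is at least a large multiple, then every policy has denial rate at least $4^{-M}$. In the plane, the change from polynomial to exponential denial rates occurs at horizons of order $\sqrt\tau$. Relaying reports at one hop per slot already gives, up to a constant factor, the exponent of a controller that knows the future.

Section II gives the model and defines the index. The lower bound is proved in Section III, and the algorithm is analyzed in Section IV. Section V evaluates specific horizons. Section VI discusses related work, and Section VII concludes.

## II. Problem Formulation

There are $K=W^d$ machines on the torus $(\mathbb Z/W\mathbb Z)^d$, with adjacent machines one hop apart. Each machine has a FIFO queue, initially empty, and processes its first $c$ positions in every slot. As in [1], the delay constraint is expressed as a number $L$ of queue positions, and a round trip over $z$ hops costs $\delta_z$ positions. We assume that $z\le\delta_z\le\delta z$ for a constant $\delta$. To avoid rounding, $W\ge L$ is a power of two.

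In slot $t=1,2,\ldots$, machine $i$ receives $n_i(t)$ new requests. Each is immediately denied, or appended to the queue of a machine $z\ge0$ hops away at a position in $(\delta_z/2,\,L-\delta_z]$. Blank positions may also be appended. Hence a queue holds at most $L$ requests, and an admitted request is processed within $L$ hops and $L$ slots.

Let $e_i(t)$ be the number of new requests of machine $i$ that are denied. Let $u_i(t)\ge0$ be $c$ minus the number of requests that $i$ processes, and let $x_i(t)$ be the number left in its queue. Counting requests gives, for $0\le T'<T$,

$$\sum_i\Big[x_i(T)-x_i(T')+\sum_{T'<t\le T}\big(e_i(t)-u_i(t)\big)\Big]=\sum_i\sum_{T'<t\le T}\big(n_i(t)-c\big).\tag{1}$$

### A. Assumptions on Demand and Information

We use the binary demand of [1, Section IV], with a common request probability.

*Assumption 1:* The $n_i(t)$ are independent. Each equals $n_{\max}>c$ with probability $p$, and $0$ otherwise. We have $pn_{\max}=(1-\eta)c$, where the slack $\eta$ lies in $[0,1/2]$.

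*Assumption 2:* The policy has a nondecreasing *horizon* $R:\{0,1,\ldots\}\to[L,\infty]$. That is, in slot $t$, the fate of the new requests of machine $i$ and the contents of its queue are determined by a common random seed and by those $n_j(t')$, $t'\le t$, for which $j$ is within $R(t-t')$ hops of $i$.

The horizon limits all influence, including signaling through queue lengths. Memory and computation are unrestricted. CSO has $R\equiv\infty$, and the cluster policies of [1] have $R\equiv2L$. The next assumption concerns only the line.

*Assumption 3:* If $d=1$, there is a constant $s\ge1$ such that $R(\tau)\le s\tau$ for $\tau\ge L$. If $d\ge2$, nothing is assumed and we put $s=1$.

Throughout, $C$ and $\gamma$ denote large and small positive constants that depend only on $d,c,n_{\max},\delta,s$. They may change from line to line, and $L$ is larger than such a constant.

### B. Definition of the Denial Rate and the Backlog Index

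The *denial rate* of a policy is

$$\ell=\limsup_{T\to\infty}\frac1{KT}\,E\sum_{t\le T}\sum_ie_i(t).$$

Let $\ell^*$ be its infimum over policies with horizon $R$. For $k\ge0$ define

$$\tau_k=4^kL,\qquad v_k=\min\{R(\tau_k),\tau_k,W\}^d,\qquad \sigma_k=\begin{cases}\sqrt{\tau_k/v_k}&\text{if }4^k\eta\le1,\\0&\text{otherwise.}\end{cases}$$

Thus $\sigma_k$ is the fluctuation per machine when $\tau_k$ slots of demand are shared by $v_k$ machines. For an integer $M\ge0$, the *backlog index* is

$$\Psi_M=\max\Big\{\sum_{k=0}^M\sigma_kg_k:\ \sum_{j=k}^Mg_j^2\le M-k+1\ \text{ for }0\le k\le M\Big\}.\tag{2}$$

We always write $N$ for the largest $k\le M$ with $4^k\eta\le1$. Note that $\sigma_0^2=L^{1-d}$, and that $\Psi_M$ is monotone and subadditive in $(\sigma_k)$.

*Lemma 1:* We have

$$\max_{k\le M}\sigma_k\sqrt{M-k+1}\le\Psi_M\le\sum_{k\le M}\sigma_k\sqrt{M-k+1},\tag{3}$$

$$\sqrt{\frac{M+1}{N+1}}\sum_{k\le N}\sigma_k\le\Psi_M\le\Big((M+1)\sum_{k\le N}\sigma_k^2\Big)^{1/2}.\tag{4}$$

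Moreover, there are numbers $0<\lambda_0\le\cdots\le\lambda_M$ with $\sum_k(\lambda_k+\sigma_k^2/\lambda_k)\le4\Psi_M$.

*Proof:* Every feasible $g$ has $g_k^2\le M-k+1$, and equality for one $k$ is feasible when the other coordinates vanish. This gives (3). The choice $g_k^2=(M+1)/(N+1)$ for $k\le N$, with the other coordinates zero, is feasible. Together with the Cauchy–Schwarz inequality, this gives (4).

The convex program (2) is strictly feasible, so it has optimal multipliers $\mu_k\ge0$. With $\lambda_k=\mu_0+\cdots+\mu_k$, the Lagrangian is $\sum_k[\sigma_kg_k+\lambda_k(1-g_k^2)]$. Maximizing over $g$ yields $\Psi_M=\sum_k(\lambda_k+\sigma_k^2/(4\lambda_k))$, and $\lambda_0>0$ because $\sigma_0>0$. ∎

## III. A Lower Bound for Every Offloading Policy

We first record a bound that does not depend on information.

*Lemma 2:* There is a constant $C_0$ such that every policy, even one that knows the future, has $\ell\ge4^{-C_0L^{d+1}}$.

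*Proof:* Choose a constant $A\ge 1$ with $c(1+2/A)^{d+1}<n_{\max}$, and let $w$ be the smallest power of two that is at least $AL$. Tile the machines by cubes of side $\min\{w,W\}$, and tile time by intervals of $w$ slots.

Consider a resulting box with $V\le w^{d+1}$ machine-slot pairs. With probability $p^V$ it receives $n_{\max}V$ requests. These must be processed within $L$ hops and $L$ slots, so at most $c(1+2/A)^{d+1}V$ are admitted. At least one is then denied. Hence $\ell\ge p^V/V$. ∎

For the main bound we condition on high demand in a nested sequence of regions, each more recent than the last. The horizon prevents the excess in each region from escaping, so the excesses accumulate at one machine.

*Theorem 1:* There is a constant $C_1$ such that, under Assumptions 1–3, if $\Psi_M\ge C_1L$ then $\ell^*\ge4^{-M}$.

*Proof:* By Lemma 2 we may assume that $M\le C_0L^{d+1}$. Fix a policy, a nonnegative maximizer $g$ of (2), and a slot $T>\tau_N$. Put $\tau_{-1}=0$.

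*The regions.* Choose a machine $o$ uniformly, independently of everything else. For $0\le k\le N$, let $I_k$ be the dyadic cube containing $o$ whose side is the smallest power of two that is at least $\min\{4R(\tau_k),W\}$. Then $I_0\subseteq\cdots\subseteq I_N$. Put $I_{-1}=I_0$.

The *core* of $I_k$ is its concentric cube of half the side, unless $I_k$ is the whole torus, in which case the core is also the whole torus. Let $S_k$ be the set of pairs $(i,t)$ with $i$ in the core of $I_k$ and $\tau_{k-1}\le T-t<\tau_k$. These sets are disjoint, and

$$|S_k|\ge\gamma\tau_k|I_k|\ge\gamma L^{d+1}.$$

For a set $S$ of pairs, write $X(S)=\sum_{(i,t)\in S}(n_i(t)-pn_{\max})$. Hölder's inequality gives $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$, so $EX(S)^+\ge\gamma\sqrt{|S|}$.

*The events.* Let $h_k=\min\{\lceil g_k^2\rceil,|S_k|\}$. Since $g_k^2\le M+1\le C|S_k|$, we have $h_k\ge\gamma g_k^2$. Divide $S_k$ into $h_k$ blocks of nearly equal size, by a fixed rule relative to $I_k$.

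Call a block $B$ *high* if $X(B)>0$ or if an independent coin with success probability $3/4$ succeeds. A block is high with probability at least $3/4$, and $E[X(B)\mathbf 1\{B\text{ high}\}]=EX(B)^+/4$. Let $\mathcal E_k$ be the event that all blocks of $S_k$ are high, which is the sure event if $h_k=0$. Then

$$\beta_k:=\frac{E[X(S_k)\mid\mathcal E_k]}{|I_k|}\ge\frac{\gamma\sqrt{h_k|S_k|}}{|I_k|}\ge\gamma g_k\sqrt{\frac{\tau_k}{|I_k|}}.\tag{5}$$

Let $H_k=\mathcal E_k\cap\cdots\cap\mathcal E_N$, and let $H_{N+1}$ be the sure event. Given $o$, the $\mathcal E_k$ are independent, and their probabilities do not depend on $o$. By (2), $\sum_{j=k}^Nh_j\le2(M-k+1)$. Therefore

$$P(H_k)\ge2^{-(M-k+1)}.\tag{6}$$

*Accumulation.* For a set $I$ of machines and $-1\le k\le N$, define

$$F_k(I)=\frac1{|I|}\sum_{i\in I}\Big[x_i(T)+\sum_{T-\tau_k<t\le T}\big(e_i(t)-u_i(t)\big)\Big].$$

Fix $o$ and $k\ge0$, and compare $|I_k|F_k(I_k)$ with the left side of (1) for $T'=0$. Each omitted term has $t\le T-\tau_k$ or $i\notin I_k$. In the first case it precedes $S_k$. In the second, $i$ is more than $R(\tau_k)$ hops from the core. By Assumption 2, no omitted term depends on the arrivals in $S_k$. By (1), neither does $|I_k|F_k(I_k)-X(S_k)$. It follows that

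$$E[F_k(I_k)\mid H_k]=E[F_k(I_k)\mid H_{k+1}]+\beta_k.\tag{7}$$

Let $D_k=|I_k|^{-1}\sum_{i\in I_k}\sum_{\tau_{k-1}\le T-t<\tau_k}e_i(t)$. Since $u_i(t)\ge0$, we have $F_{k-1}(I_k)\ge F_k(I_k)-D_k$. The event $H_k$ depends on $o$ only through $I_k$, and given $I_k$ the cube $I_{k-1}$ is a uniformly chosen dyadic subcube. Hence

$$E[F_{k-1}(I_{k-1})\mid H_k]=E[F_{k-1}(I_k)\mid H_k]\ge E[F_k(I_k)\mid H_k]-\frac{ED_k}{P(H_k)}.\tag{8}$$

We have $F_{-1}\le L$. Also, (1) with $T'=T-\tau_N$ gives $EF_N(I_N)\ge-c\eta\tau_N\ge-cL$. Applying (7) and (8) for $k=N,\ldots,0$, we obtain

$$\sum_{k\le N}\beta_k\le(1+c)L+\sum_{k\le N}\frac{ED_k}{P(H_k)}.$$

Only $ED_k$ depends on $T$. Since $o$ is uniform, the upper limit of its average over $T$ is at most $\tau_k\ell$. Using (6),

$$\sum_{k\le N}\beta_k\le(1+c)L+\ell L\sum_{k\le M}4^k2^{M-k+1}\le(1+c)L+4^{M+1}L\ell.\tag{9}$$

*Comparison with the index.* If $\min\{R(\tau_k),W\}\le s\tau_k$, then $|I_k|\le(8s)^dv_k$, and (5) gives $\beta_k\ge\gamma\sigma_kg_k$.

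The remaining levels occur only when $d\ge2$, and they have $\sigma_k^2=\tau_k^{1-d}$. By the Cauchy–Schwarz inequality, they contribute at most $(2L^{1-d}(M+1))^{1/2}\le CL$ to $\Psi_M$. So the left side of (9) is at least $\gamma(C_1-C)L$. For large $C_1$ this exceeds $(5+c)L$, and then $\ell\ge4^{-M}$. ∎

## IV. Horizon-Limited Service Offloading

We now give an algorithm that matches Theorem 1. As a fluctuation of demand ages, the algorithm spreads its effect over larger cubes. It does so by forwarding new requests over short distances.

### A. The Horizon-Limited Service Offloading Algorithm (HSO)

Let $m$ be the largest power of two not exceeding $L/(32d\delta n_{\max})$. Divide the torus into cubic *cells* of side $m$, and divide time into *rounds* of $m$ slots. Let $A_j(r)$ be the number of requests arriving in cell $j$ in round $r$, divided by $m^d$. It is zero for $r\le0$.

Let $\rho_k$ be the largest element of $\{0,1,2,4,8,\ldots\}$ that is at most $v_k^{1/d}/(2L)$. If $d=1$, we stop the growth at level $N$ by setting $\rho_k=\rho_N$ for $k>N$. Let $\kappa_k$ be the uniform distribution on the cube of cells $[-\rho_k,\rho_k]^d$. These cubes fit in the torus, and $\kappa_0$ is a point mass. We have

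$$\|\kappa_k\|_2^2\le(2L)^d/v_{\min\{k,N\}}.\tag{10}$$

A *flow* is an antisymmetric function on ordered pairs of adjacent cells, and its divergence is the net outflow. We need flows $\phi_k$ with $\operatorname{div}\phi_k=\kappa_{k-1}-\kappa_k$.

For consecutive radii $\rho<\rho'$ in the list above, pass from one uniform distribution to the other by changing one coordinate at a time. The flow along that coordinate is the old distribution function minus the new one, multiplied by the current probabilities of the other coordinates. It is supported in the larger cube and bounded by $(2\rho+1)^{1-d}$, so its Euclidean norm is at most $C(2\rho+1)^{1-d/2}$. Its values in each coordinate direction sum to zero, because both distributions have mean zero.

Let $\phi_k$ be the sum of these flows from radius $\rho_{k-1}$ to radius $\rho_k\le4^k$. Then

$$\|\phi_k\|_2\le Ck\quad(d\ge2),\qquad\|\phi_k\|_2\le C2^k\,\mathbf 1\{k\le N\}\quad(d=1).\tag{11}$$

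Let $a_k=4^{k+1}\lceil L/m\rceil$. With $*$ denoting convolution over cells, the planned flow in round $r$ is

$$J(r)=\sum_{k\ge1}\ \sum_{a_{k-1}<a\le a_k}\frac{\phi_k*A(r-a)}{a_k-a_{k-1}}.\tag{12}$$

Let $\bar J_e(r)$ be its value on a positively oriented edge $e$, clipped to $[-m/(16d),m/(16d)]$. The *quota* of $e$ in round $r$ is

$$\Big\lfloor m^d\sum_{r'\le r}\bar J_e(r')\Big\rfloor-\Big\lfloor m^d\sum_{r'<r}\bar J_e(r')\Big\rfloor,\tag{13}$$

where a negative value is a quota in the opposite direction. The quotas into and out of a cell total at most $m^{d+1}/4$. The algorithm is given in Fig. 1.

```
Horizon-Limited Service Offloading (HSO), for one cell:
1: for each round r do
2:   Compute the quotas of the cell's edges from (12), (13).
3:   for each slot of round r do
4:     Pad each queue with blanks to length at least ⌊L/4⌋.
5:     Forward new requests to adjacent cells, in a fixed
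       order, while some outgoing quota is unfilled.
6:     Append each request kept or received to a shortest
       queue of the cell. Deny it if that queue already
       has length ⌊L/4⌋ + ⌊L/2⌋.
7:   end for
8: end for
```

Fig. 1. Pseudocode for the HSO algorithm.

A request is forwarded at most once and travels $z\le2dm$ hops, so $\delta_z\le L/4$. Its position lies in $(\lfloor L/4\rfloor,3L/4]$ and is therefore feasible.

To check the horizon, observe that what happens at a machine is determined by the arrivals and quotas of the cells within two steps of its own. Those arrivals are within $3dm\le L$ hops. The $k$th term of (12) uses arrivals that are at least $a_{k-1}m\ge\tau_k$ slots old, and at most $dm(\rho_k+3)\le R(\tau_k)$ hops away. Thus HSO satisfies Assumption 2.

### B. The Denial Rate of HSO

We say that $X$ has *scale* $\varsigma$ if $Ee^{\theta X}\le e^{\theta^2\varsigma^2/2}$ for all real $\theta$. Scales add under sums, and squared scales add under independent sums. A variable of scale $\varsigma$ satisfies

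$$EX^2\le\varsigma^2,\qquad E(X-y)^+\le2\varsigma e^{-y^2/(2\varsigma^2)}\quad(y\ge0).\tag{14}$$

Write $\Delta X(r)=X(r)-X(r-1)$. The next lemma splits a sum of fluctuations on different time scales into a bounded part and a part that moves very little.

*Lemma 3:* Suppose that for each $r$ the variables $X_0(r),\ldots,X_M(r)$ are independent, that $X_k(r)$ has scale $\varsigma_k\le C\sigma_k$, and that $\Delta X_k(r)$ has scale $C4^{-k}\sigma_k$. Then $\sum_kX_k=Z+Q$, where

$$|Z(r)|\le C\Psi_M,\qquad E|\Delta Q(r)|\le C\Psi_M4^{-M}.$$

*Proof:* Take $\lambda_k$ from Lemma 1. Set $b_{M+1}=0$ and $Z_{M+1}=0$. For $k=M,\ldots,0$, let

$$b_k=b_{k+1}+5\lambda_k+\frac{\varsigma_k^2}{2\lambda_k},\qquad Y_k=Z_{k+1}+X_k,$$

and let $Z_k$ be $Y_k$ clipped to $[-b_k,b_k]$. Put $Z=Z_0$ and $Q=\sum_k(Y_k-Z_k)$. Then $\sum_kX_k=Z+Q$, and $|Z|\le b_0\le C\Psi_M$.

Fix $r$, and let $f_k=E\exp((|Y_k|-b_k)/\lambda_k)$, with $f_{M+1}=1$. Since $X_k$ is independent of $Z_{k+1}$,

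$$f_k\le2e^{-5}\,E\exp\Big(\frac{|Z_{k+1}|-b_{k+1}}{\lambda_k}\Big)\le\frac{f_{k+1}}{64}.$$

For $k<M$, the last step uses that the numerator is nonpositive, that $\lambda_k\le\lambda_{k+1}$, and that $|Z_{k+1}|\le|Y_{k+1}|$. Hence $P(|Y_k(r)|>b_k)\le64^{k-M}$.

Clipping and its remainder are both 1-Lipschitz, so $|\Delta(Y_k-Z_k)|\le\sum_{j\ge k}|\Delta X_j|$. By (3), $\sigma_j\le\Psi_M$, so the right side has root mean square at most $C\Psi_M4^{-k}$. The left side vanishes unless $|Y_k|>b_k$ in round $r$ or $r-1$. The Cauchy–Schwarz inequality now gives

$$E|\Delta(Y_k-Z_k)|\le C\Psi_M4^{-k}8^{k-M}=C\Psi_M4^{-M}2^{k-M}.$$

Summing over $k$ completes the proof. ∎

*Theorem 2:* There is a constant $\gamma_1>0$ such that, under Assumption 1, if $\Psi_M\le\gamma_1L$ then the denial rate of HSO is at most $4^{-M}$.

*Proof:* The constants $C$ and $\gamma$ below do not depend on $\gamma_1$. Let $\xi_j(r)=A_j(r)-EA_j(r)$. These variables are independent, and by Hoeffding's lemma they have scale $CL^{(1-d)/2}$. Convolution with $\phi_k$ annihilates constants, so we may replace $A$ by $\xi$ in (12). Fix a cell and omit its index.

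*The planned input.* Let $w_k(a)$ be the piecewise linear function that equals $1$ at $a_k$ and $0$ at all other $a_j$. Take it to be constant on $[0,a_0]$ and zero for $a<0$. Define

$$X_k(r)=\sum_{a\ge0}w_k(a)\,\big(\kappa_k*\xi(r-a)\big).$$

The mixture $\sum_kw_k(a)\kappa_k$ equals $\kappa_0$ for $0\le a\le a_0$. At each age $a\in(a_{k-1},a_k]$ it changes by $(\kappa_k-\kappa_{k-1})/(a_k-a_{k-1})$. Therefore

$$\xi(r)-\operatorname{div}J(r)=\sum_{k\ge0}\Delta X_k(r),\tag{15}$$

where only finitely many terms are nonzero.

We have $\sum_aw_k(a)^2\le C4^k$ and $\sum_a(w_k(a)-w_k(a-1))^2\le C4^{-k}$. By (10), for $k\le N$ the variable $X_k$ has scale $C\sigma_k$, and $\Delta X_k$ has scale $C4^{-k}\sigma_k$. Functions $w_k$ whose indices have the same parity are nonzero on disjoint sets, so the corresponding $X_k(r)$ are independent.

Apply Lemma 3 separately to the even and the odd levels up to $N$, with all other levels set to zero. This gives

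$$\sum_{k\le N}X_k=Z+Q,\qquad|Z|\le C\Psi_M,\qquad E|\Delta Q|\le C\Psi_M4^{-M}.\tag{16}$$

By (10), the remaining sum $U=\sum_{k>N}\Delta X_k$ has scale $C\sum_{k>N}2^{-k}\sqrt{L/v_N}\le C4^{-N}\sigma_N$. We claim that

$$E(U-c\eta m)^+\le C\Psi_M4^{-M}.\tag{17}$$

If $N=M$, this is immediate from (14). Otherwise $\eta>4^{-N-1}$, and (14) bounds the left side by $C4^{-N}\sigma_N\exp(-\gamma L^2/\sigma_N^2)$. By (3), $L^2/\sigma_N^2\ge(M-N+1)/\gamma_1^2$. So (17) holds when $\gamma_1$ is small.

*Departures from the plan.* Put $\vartheta^2=L^{1-d}$ if $d\ge2$, and $\vartheta^2=N+1$ if $d=1$. The squared scale of $J_e(r)$ is at most $CL^{1-d}\sum_k4^{-k}\|\phi_k\|_2^2$, which is at most $C\vartheta^2$ by (11).

Moreover, $\vartheta\sqrt{M+1}\le\Psi_M$. For $d\ge2$ this is (3) with $k=0$. For $d=1$ it follows from (4), since $\sigma_k\ge1$ for $k\le N$. Summing over the edges of the cell, let

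$$V(r)=\sum_e|J_e(r)-\bar J_e(r)|+\big(-\xi(r)-m/4\big)^+.$$

For small $\gamma_1$, (14) gives

$$EV(r)\le C\vartheta e^{-\gamma L^2/\vartheta^2}\le C\Psi_M4^{-M}.\tag{18}$$

Let $G(r)$ be the number of requests kept or received by the cell in round $r$, divided by $m^d$, minus $cm$. Let $q_{\rm in},q_{\rm out}\le m/4$ be the total incoming and outgoing quotas, divided by $m^d$. Since $A=cm(1-\eta)+\xi\ge m/2+\xi$,

$$G\le(A-q_{\rm out})^++q_{\rm in}-cm\le\xi-c\eta m+q_{\rm in}-q_{\rm out}+(-\xi-m/4)^+.$$

Over any run of consecutive rounds, the rounding in (13) changes the total on an edge by less than one request. Define $\varepsilon(r)=|\Delta Q(r)|+(U(r)-c\eta m)^++V(r)$. Then (15) and (16) show that, on any such run,

$$\sum_rG(r)\le C\Psi_M+1+\sum_r\varepsilon(r)\le\frac L4+\sum_r\varepsilon(r).\tag{19}$$

*Counting denials.* Queue lengths within a cell differ by at most one. Let $y(t)$ be the average of their positive excesses over $\lfloor L/4\rfloor$ at the end of slot $t$. Let $\iota(t)$ be the input per machine in that slot. Then

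$$y(t)=\big(\min\{\lfloor L/2\rfloor,\ y(t-1)+\iota(t)\}-c\big)^+,$$

and the denials per machine are the amounts removed by the minimum.

Fix a final time, and consider an excursion of $y$ that contains a denial. Suppose it starts from $y(t_0)=0$, and let $t_1$ be its last slot with a denial. Its denials per machine equal

$$\sum_{t_0<t\le t_1}(\iota(t)-c)-(\lfloor L/2\rfloor-c).$$

The interval consists of full rounds and at most two partial rounds. The partial rounds contribute at most $4n_{\max}m\le L/8$. By (19), the denials per machine are therefore at most the sum of $\varepsilon(r)$ over the full rounds. Different excursions are disjoint, so (16)–(18) give

$$\ell\le\frac{C\Psi_M4^{-M}}m\le C\gamma_14^{-M}.$$

This is at most $4^{-M}$ for small $\gamma_1$. ∎

For $d\ge2$, HSO uses neither $p$ nor $M$, so one algorithm matches Theorem 1 at all loads simultaneously. The proof is also unchanged if the common request probability is an unknown deterministic sequence whose slack stays in $[\eta,1/2]$, however quickly it varies.

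## V. Denial Rates for Specific Horizons

In this section the implied constants may also depend on $\alpha$.

*Corollary 1:* Let $d=2$ and $\eta=0$. For each horizon in Table I, $\ell^*$ equals $\Theta(1/(KL))$ plus the listed term.

| information | $R(\tau)$ | denial rate |
|---|---|---|
| local, as in DSO | $2L$ | $\Theta(L^{-3})$ |
| subdiffusive, $\frac14\le\alpha<\frac12$ | $\max\{L,\tau^\alpha\}$ | $\Theta(L^{-(1+2\alpha)/(1-2\alpha)})$ |
| diffusive, $1\le a\le L^2$ | $\max\{L,a\sqrt\tau\}$ | $\exp(-\Theta(aL))$ |
| superdiffusive, $\frac12<\alpha\le1$ | $\max\{L,\tau^\alpha\}$ | $\exp(-\Theta(L^{4-1/\alpha}))$ |
| global after a lag $L\le D\le L^3$ | $L$ if $\tau<D$, else $\infty$ | $\exp(-\Theta(L^4/D))$ |
| global, as in CSO | $\infty$ | $\exp(-\Theta(L^3))$ |

TABLE I. Optimal denial rates in the plane at full load.

*Proof:* By Theorems 1 and 2, it suffices to find where $\Psi_M$ crosses a constant multiple of $L$. The term $W$ in $v_k$ replaces $\sigma_k$ by its maximum with $2^k\sqrt{L/K}$. By monotonicity, subadditivity and (3), this adds a term of order $2^M\sqrt{L/K}$ to $\Psi_M$, which accounts for $\Theta(1/(KL))$. We now ignore $W$.

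In the first two rows, $\sigma_k$ grows geometrically, so $\Psi_M=\Theta(\sigma_M)$ by (3). The crossing occurs at $\tau_M=\Theta(L^4)$ and $\tau_M=\Theta(L^{2/(1-2\alpha)})$, respectively, and $4^{-M}=L/\tau_M$.

In the third row, $\sigma_k\le1/a+\tau_k^{-1/2}$ for all $k$, and $\sigma_k\ge1/a$ once $\tau_k\ge L^2$. By (4), for $M\ge\sqrt L$,

$$\gamma M/a\le\Psi_M\le C\big(M/a+\sqrt{M/L}\big).$$

The crossing occurs at $M=\Theta(aL)$.

In the last three rows, $\sigma_k$ peaks at a level $O(\log L)$ and decays geometrically away from it. The peaks have orders $L^{1/(2\alpha)-1}$, $\sqrt D/L$ and $L^{-1/2}$, respectively. For $M\ge\sqrt L$, (3) shows that $\Psi_M$ has the order of $\sqrt M$ times the peak. ∎

The first row is attained by independent clusters: with $R\equiv L$ the same calculation applies and all quotas of HSO vanish. Thus clustering is the right use of purely local information. It remains optimal up to a constant even when the horizon grows like $\tau^{1/4}$.

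The next corollary covers the line, and shows how slack enters.

*Corollary 2:* (i) If $d=1$, $\eta=0$ and $R(\tau)=\max\{L,s\tau\}$, then $\ell^*=\Theta(1/(KL))+e^{-\Theta(L)}$.

(ii) If $d=2$, $R(\tau)=\max\{L,\sqrt\tau\}$, $e^{-L}\le\eta\le L^{-2}$ and $W\ge L/\eta$, then $\ell^*=\exp(-\Theta(L^2/\log(1/\eta)))$.

*Proof:* In (i), ignoring $W$ as before, all $\sigma_k$ equal $1$, so $\Psi_M=M+1$ by (4).

In (ii), there are $\Theta(\log(1/\eta))$ nonzero $\sigma_k$. All are at most $1$, and at least a third of them equal $1$. By (4), $\Psi_M\le C\sqrt{(M+1)\log(1/\eta)}$, and the reverse inequality holds up to a constant for $M\ge\log(1/\eta)$. Both parts now follow from Theorems 1 and 2. ∎

## VI. Related Work

The queueing model, the hop delays and the cluster policies are due to Tekin and van der Schaar [1]. They prove upper bounds on regret, and give no lower bound on the cost of decentralization.

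The closest performance analysis is that of Kanoria, Montanari, Tse and Zhang [2], who balance random energy supply on one- and two-dimensional grids with bounded storage and transmission. They use linear controllers, and their performance limits do not restrict the controller's information. On the line, with negligible slack and with both capacities equal to $L$, they achieve cost $e^{-L}$ up to logarithmic factors in the exponent. Their matching lower bound rests on a conjecture. Corollary 2(i) gives an unconditional counterpart for offloading when information has bounded speed. It does not address their conjecture.

A constraint like Assumption 2 is known in linear control as funnel causality [3]. Dimension-dependent limits of local feedback are established in [4], [5], for linear controllers and variance criteria. Theorem 1 covers nonlinear policies with hard buffers, where rare events determine the loss. Stale information and limited messaging in load balancing are studied in [6], [7], without spatial structure. Online spatial matching with a central controller and a distance cost is studied in [8], [9]. To our knowledge, the optimal loss has not previously been determined as a function of the information horizon.

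Several ideas in the proofs are borrowed. Spreading an imbalance over successively larger cubes goes back to Ajtai, Komlós and Tusnády [10]. Up to normalization, (2) is the ground state energy of Derrida's generalized random energy model [11], [12]. The same variational problem governs the maximum of time-inhomogeneous branching random walks [13], and the clipping in Lemma 3 is modeled on the barriers used for such walks. No result from these papers is needed in our proofs.

## VII. Conclusion

We showed that one index determines, up to a constant factor in its threshold, the denial rates that a grid of machines can attain with a given information horizon. Linear forwarding quotas combined with shortest-queue admission attain these rates. In two or more dimensions they do so without learning the load. Our results assume homogeneous independent demand. They do not cover irregular networks, or the line when information travels at unbounded speed.
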